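# Counts and Sums Suffice: A Stateless Defense against Fake Data Injection in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A logarithmic number of fake (arm, reward) records can take control of UCB. Such weaknesses have been attributed to the summary that standard learners keep: one count and one reward sum per arm. We show that this summary is enough for near-optimal robustness. Our policy, *Sawtooth UCB*, is a fixed randomized function of the counts and sums. It uses no timestamps, verified samples, memory of its own actions, or bound on the attack. Against an adaptive attacker that spends $C$ on fake records and reward corruption, its regret over $T$ rounds with $K$ arms is $\tilde O(\sqrt{KT}+C)$, which is optimal up to logarithms. It also satisfies the gap-dependent bound $\tilde O(\sum_i 1/\Delta_i+C)$. For fixed $K$, every attack of cost $o(T)$ leaves regret $o(T)$. This gives a counterexample to the general vulnerability theorem for mean-based algorithms stated by Xu, Kumar and Abernethy (2021). For learners that may keep additional state, we also give a reduction that defends linear bandits and episodic reinforcement learning against an unknown number of fake records.

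## 1 Introduction

A bandit learner in a recommendation or advertising system often reads its feedback from a table of totals. Anyone who can open an account can add to that table. Zeng et al. (2025) formalized this as *fake data injection*: the attacker inserts bounded records on arms of its choice, but cannot alter genuine ones. They showed that UCB, Thompson Sampling and $\epsilon$-greedy can be steered to a bad arm at sublinear cost, with $O(K\log T)$ records sufficing for UCB under a margin condition. Once an arm looks bad and well sampled, these learners almost stop collecting the data that would clear it.

It is natural to ask whether any learner that reads only the table can do better. The difficulty is that the table has no past. The learner cannot tell whether it has already re-examined a suspicious arm, since the attacker can forge the outcome of that examination too. Xu et al. (2021) state an impossibility theorem for such learners under reward corruption.

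We show that such a learner exists. It occasionally replays the arm of a uniformly random record. If the table is truthful, replay approximately conserves a certain statistic of each arm, which we call its *height*. If an arm is underrated, its height rises. The learner parks unused arms at heights on a fixed grid, so the rise is visible from the current table alone. Fake records on the arm cannot hide the rise, because every record, however negative, raises the height further.

### 1.1 Our Contributions

- We prove a *replay lemma*, which describes how an error in the table moves the heights under any adaptive attack (Lemma 4.1).
- We give a policy based only on counts and sums with regret $\tilde O(\sqrt{KT}+C)$ and $\tilde O(\sum_i1/\Delta_i+C)$ under simultaneous injection and corruption of unknown cost $C$ (Theorem 4.2).
- We deduce that, for fixed $K$, no attack of sublinear cost causes it linear regret (Corollary 4.3). Both randomization and the immutability of genuine records are necessary (Proposition 4.4).
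- We turn algorithms for a *known* corruption budget into stateful algorithms for an *unknown* number of fake records. This covers linear bandits and tabular MDPs (Theorem 4.6).

### 1.2 Related Work

Jun et al. (2018), Liu and Shroff (2019) and Zuo (2024) study attackers that overwrite rewards after seeing the chosen arm. Zeng et al. (2025) introduce injection, and leave defenses and reinforcement learning open. Zeng et al. (2026) find the optimal cost of offline injection against warm-start UCB. Khosravi and Huo (2026) separate the costs of insertion and replacement in leaderboard testing.

On the defensive side, Lykouris et al. (2018), Gupta et al. (2019), Zimmert and Seldin (2021) and Wei et al. (2022) tolerate an unknown amount of corruption that is chosen before the learner's draw. Against overwriting, near-optimal additive guarantees require a known budget (Bogunovic et al., 2021; He et al., 2022; Wang et al., 2024). Rangi et al. (2022) avoid this by using verified samples.

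The work closest to our question is Xu et al. (2021). Their Theorem 1 concerns algorithms that decide from empirical means and pull counts alone. It asserts that every such algorithm with sublinear clean regret suffers linear regret on some instance under $o(T)$ corruption. Corollary 4.3 shows that this fails in the stated generality, already for two arms and a known horizon. Their attacks on specific algorithms are unaffected.

Our replay step is a Pólya urn, and playing arms in geometrically growing batches goes back to UCB2 (Auer et al., 2002a). Section 4.4 builds on the COBE algorithm of Wei et al. (2022).

## 2 Preliminaries

### 2.1 Stochastic Bandits

There are $K$ arms and $T$ rounds, with $2\le K\le T$. Arm $i$ has rewards in $[0,1]$ with mean $\mu_i$. Let $\star$ be a best arm and let $\Delta_i=\mu_\star-\mu_i$. If $a_t$ is played in round $t$, the regret is $R_T=\sum_{t\le T}\Delta_{a_t}$.

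The *log* is a collection of records $(i,r)$. Let $N_i$ be the number of records on arm $i$, let $S_i$ be their reward sum, and let $\hat\mu_i=S_i/N_i$.

**Definition 2.1.** A policy is *count-based* if it draws each arm, with fresh randomness, from a distribution that is a fixed function of $(N_i,S_i)_{i\le K}$. The function may depend on $K$, $T$ and a confidence level $\delta\in(0,1)$.

### 2.2 Previous Defenses and Limitations

The corruption-robust algorithms above keep statistics for separate layers or epochs, or use importance weights. Counts and sums do not determine these quantities. Their analyses also assume that each record comes from the learner's own draw, so that a rarely played arm is rarely corrupted. An injector can put its entire budget on that arm.

## 3 Threat Model: Injection and Corruption

The attacker knows the instance, the policy and the whole past. Round $t$ proceeds as follows.

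1. The attacker adds any finite batch of fake records $(i,r)$ with $r\in[0,1]$.
2. It may replace this round's reward distributions by distributions on $[0,1]$ with means $\tilde\mu_{t,i}$, paying $c_t=\max_i|\tilde\mu_{t,i}-\mu_i|$.
3. The learner draws $a_t$, a reward $r_t$ is drawn, and the *genuine* record $(a_t,r_t)$ is added.

Step 1 is the injection of Zeng et al. (2025), and it includes a forged warm start. Step 2 covers the corruption of Lykouris et al. (2018) and Xu et al. (2021). Their adversary induces such distributions, and by Jensen's inequality its expected cost is at least $\mathbb E\sum_tc_t$. A count-based policy is also unaffected if records are reordered or backdated.

To avoid zero counts, our policy adds one dummy record $(i,0)$ per arm. We treat these as fake and define the realized cost as
$$C=K+(\text{number of injected records})+\sum_tc_t .$$
Only $C\le T$ is of interest, and then the log never exceeds $2T$ records.

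## 4 Defense Strategies

We index time by the log size $n=\sum_iN_i$, which the learner can compute. *Position* $n$ is the moment at which the log has $n$ records, and the *record at position* $n$ is the next one added. We write $N_i(n)$, $\hat\mu_i(n)$ and so on. A fake record costs $1$ at its position, and the genuine record of round $t$ costs $c_t$. Let $C_i$ be the total cost of the records on arm $i$, so that $\sum_iC_i=C$.

Let $L$ be the least power of two with $L\ge3\log(8T/\delta)$. Set $J=128L$ and $\kappa=1/64$.

### 4.1 The Replay Lemma

For a power of two $Q$, *epoch* $Q$ consists of the positions $[Q,2Q)$. If $J\le Q\le2T$, put
$$q=\lceil\log_2(4T/Q)\rceil,\qquad \gamma_Q=(16q)^{-2},$$
and divide the epoch into $J$ equal blocks. The first $\lfloor\gamma_QQ/J\rfloor$ positions of each block form a *window*, and the rest form a *stretch*. In a window the learner *replays*, meaning that it draws arm $i$ with probability $N_i/n$.

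Define the *mass* $M_i$ and the *height* $h_i$ of arm $i$ by
$$M_i=N_i+S_i,\qquad h_i=\log\frac{M_i}{8Tf(n)},\qquad f(n)=\prod_{\substack{m<n\\ m\text{ in a window}}}\Big(1+\frac1m\Big).$$
The factor $f$ is the growth in mass that replay would produce from a truthful log.

**Lemma 4.1 (Replay).** Suppose the learner replays in every window. With probability at least $1-\delta$, the following holds for all arms $i$ and all positions in $[K,2T]$ that the log reaches. First,
$$|\hat\mu_i-\mu_i|\le\sqrt{L/N_i}+C_i/N_i.\tag{1}$$
Second, let $[x,y)$ lie in epoch $Q$, contain $\tau Q$ window positions, and have cost $C'$. Let $\sum'$ range over its window positions that have a genuine record. Let $P\ge0$ be the increase of $\log M_i$ caused by all its other records. Then
$$\Big|h_i(y)-h_i(x)-P-{\sum_n}'\frac{\mu_i-\hat\mu_i(n)}{n(1+\hat\mu_i(n))}\Big|\le E,\tag{2}$$
$$|\hat\mu_i(y)-\hat\mu_i(x)|\le2P+{\sum_n}'\frac{|\mu_i-\hat\mu_i(n)|}{n}+E,\tag{3}$$
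where $E=3\sqrt{\tau L/N_i(x)}+2L/N_i(x)+C'/Q$.

The attacker enters (2) through the nonnegative term $P$ and the error $C'/Q$. The cost of holding a height down therefore scales with the size of the whole log, however few records the arm has.

### 4.2 Sawtooth UCB

The *level* of arm $i$ is $k_i=\lfloor h_i/\kappa\rfloor$, and its *phase* is $\phi_i=h_i-\kappa k_i\in[0,\kappa)$. Set
$$b(N)=\min\{1,\,16J^2/\sqrt N\},\qquad\lambda_k=|3k|^3,\qquad\eta=\max\{1/(64K),\,J^{-2}\}.$$
In epoch $Q$, arm $i$ is *light* if $N_i\le\eta Q$.

> **Algorithm 1: Sawtooth UCB**
>
> **Input:** $(N_i,S_i)_{i\le K}$, including the dummy records.
>
> 1. If $n=\sum_iN_i$ lies in a window, play arm $i$ with probability $N_i/n$.
> 2. Otherwise play the lowest-numbered arm that maximizes the index
> $$I_i=\hat\mu_i+b(N_i)+\lambda_{k_i}\phi_i\,\mathbf 1\{i\text{ is light}\}.$$

The last term of the index grows as the arm receives records, and collapses when the arm reaches the next level. An unused light arm therefore rests just above a grid point. If replay lifts it appreciably, it is played through another level.

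**Theorem 4.2.** For every instance and attacker, the following holds with probability at least $1-\delta$. If $C\le T$, then Algorithm 1 satisfies
$$R_T=O\big(L^{9/2}\sqrt{KT}+\Gamma C\big),\qquad\text{where }\Gamma=\min\big\{L^4,\;K\log^4(8KT/C)\big\}.$$
If the best arm is unique, then also
$$R_T=O\Big(L^9\sum_{i\ne\star}\frac1{\Delta_i}+\Gamma C\Big).$$
The implied constants are absolute.

*Proof sketch.* Fix a gap scale $\varepsilon$, and take an epoch that is long compared with $C/\varepsilon$. Suppose no nearly optimal arm has enough records to outweigh the attack. We show that all indices must then frequently be below $\mu_\star-\varepsilon/4$. At those times the best arm is underrated, so replay soon pushes it to the next level. There are too few levels for this to last the entire epoch. Hence some good arm becomes well sampled, after which every bad arm stays parked. The full proof is in Appendix A.

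**Corollary 4.3.** Fix $K$ and take $\delta=1/T$. If $\mathbb E[C]=o(T)$, then Algorithm 1 has $\mathbb E[R_T]=o(T)$ on every instance. In particular, no attack on a suboptimal target is successful in the sense of Zeng et al. (2025).

*Proof.* We have $C/T\to0$ in probability, and $x\log^4(8K/x)\to0$ as $x\to0$. Theorem 4.2 gives $R_T/T\to0$ in probability, and $R_T/T\le1$. ∎

*Remark.* The general attack of Zeng et al. (2025) injects a multiple of the number of further pulls that a suppressed arm will receive. Against Sawtooth UCB, that number itself grows with the injection.

### 4.3 Limits of Any Defense

**Proposition 4.4.**

(a) For every count-based policy and every integer $0\le F\le T$, some instance and some attack with at most $F$ fake records give $\mathbb E[R_T]=\Omega(\sqrt{KT}+F)$.

(b) Suppose a policy has expected regret at most $R$ on the noiseless instance $(0,\frac12)$. An attacker that overwrites rewards after seeing the arm can force $\mathbb E[R_T]\ge T/2-R$ on the noiseless instance $(1,\frac12)$, using at most $2R$ overwrites in expectation. If the policy is a deterministic function of the log, $2R$ fake records achieve the same.

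The overwriting statement is the oracle attack of Liu and Shroff (2019). Together with Theorem 4.2, it separates the two threat models. Polylogarithmically many overwrites defeat every learner with polylogarithmic regret, whereas defeating Algorithm 1 takes linearly many injections for fixed $K$.

### 4.4 Extension to Linear Bandits and Reinforcement Learning

We now let the learner process records in order and keep state. Its updates still see only the records, and not which decision was served or which records are genuine. The attacker only injects, using an unknown number $F\le T$ of records.

A decision $\pi$ produces a record containing a reward in $[0,1]$ with mean $\mu(\pi)$. Regret is measured against $\mu_\star=\sup_\pi\mu(\pi)$. We assume a known *compatibility* relation with two properties: $\pi$ produces only records compatible with it, and the laws of two decisions agree on the records compatible with both. In a bandit, a record is compatible with the action it names. In an episodic MDP, a trajectory is compatible with the deterministic policies that take its actions.

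**Assumption 4.5.** For each $U$ there is a deterministic algorithm $\mathcal B(U)$ that repeatedly requests a decision and receives a compatible record. Before each record is drawn, an adversary may substitute a compatible fake one. For some $\beta\ge1$, with probability at least $1-\delta$, the requests have total regret at most $\beta(\sqrt T+U)$ on every prefix of at most $2T$ records that contains at most $U$ fakes.

> **Algorithm 2: Reduction to a known budget**
>
> Let $w_j\propto2^{-j}$, for $0\le j\le\lceil\log_2T\rceil$, be a probability vector. Start with $U=\sqrt{TL}$.
>
> 1. Begin a stage with a fresh copy of $\mathcal B(4U)$ for each $j$.
> 2. In each round, serve the request of copy $j$ with probability $w_j$.
> 3. Hand each arriving record to one of the copies whose request is compatible with it, chosen with probability proportional to $w_j$. Discard the record if there is none.
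> 4. Let copy $j$ hold $n_j$ records with reward sum $s_j$. After each record, test that
>    - $n_j\le w_j\sum_kn_k+2U$ for all $j$, and
>    - some real $v$ satisfies $|s_j-w_jv|\le8\beta U$ for all $j$.
>
>    If either test fails, double $U$ and return to step 1.

The weights and the comparison of rewards follow Wei et al. (2022). The random routing and the count test are what handle injection: flooding a rarely used copy shows up in its count.

**Theorem 4.6.** Under Assumption 4.5, with probability at least $1-(L^2+1)\delta$, Algorithm 2 has regret $O\big(\beta L(\sqrt{TL}+F)\big)$.

Two published results supply the base algorithm.

- **Linear bandits.** With bounded actions and parameter in $\mathbb R^d$, CW-OFUL has regret $\tilde O(d\sqrt T+dU)$ under a known corruption budget $U$ (He et al., 2022, Theorem 4.2). On a fixed action set we obtain $\tilde O(d\sqrt T+dF)$ without knowing $F$.
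- **Tabular MDPs.** Consider a layered MDP with $S$ states, $A$ actions, $H$ layers and a fixed initial state. Robust UCBVI has regret $\mathrm{poly}(H,\log(SAT/\delta))(\sqrt{SAT}+S^2A+SAU)$ under a known budget $U$ (Wei et al., 2022, Section 3). A fake trajectory is an episode of a corrupted MDP, which costs at most $2H$ in their measure. We obtain $\mathrm{poly}(S,A,H,L)(\sqrt T+F)$.

## 5 Concluding Remarks

The vulnerability of standard bandit algorithms to fake data comes from their decision rules. Their counts and sums carry enough information for a near-optimal defense, provided genuine records cannot be removed.

Our constants and logarithmic factors are large, so Algorithm 1 establishes what is possible and is not ready for deployment. It needs the horizon, and it assumes that every round produces exactly one genuine record. We do not know whether a count-based policy can attain $O(\sum_i\log T/\Delta_i+C)$, or whether the additional state in Section 4.4 can be removed.

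# Appendix

## A Proofs for Sawtooth UCB

We use three elementary facts about positions in $[K,2T]$.

- **(F1)** A record on an arm with count $N$ raises $\log M_i$ by an amount in $[1/(2N+1),\,2/N]$. It moves $\hat\mu_i$ by at most $1/(N+1)$, which is at most twice that amount.
- **(F2)** Since $\sum_Q\gamma_Q\le\sum_{q\ge1}(16q)^{-2}<\kappa/2$, we have $1\le f\le e^{\kappa/2}$. Hence no height falls by more than $\kappa/2$ over any interval.
- **(F3)** Since $1\le M_i\le4T$, every level satisfies $-22L\le k\le-44$. Hence $10^6\le\lambda_k\le J^3$.

### A.1 Proof of the Replay Lemma

At each position, condition on the past and on the attacker's choices for the next record. Freeze all processes when the run ends.

By the Azuma–Hoeffding inequality, the first $m$ centered genuine rewards of arm $i$ sum to at most $\sqrt{Lm}$ in absolute value, except with probability $2e^{-2L}$. Fake records and corruption contribute at most $C_i$ to $|S_i-N_i\mu_i|$. This gives (1).

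Fix $i$ and $[x,y)$, and let $N=N_i(x)$. At a window position $n$ with a genuine record, arm $i$ is drawn with probability $N_i(n)/n$. Let $\tilde\mu_i$ be its possibly corrupted mean. Using $z-z^2/2\le\log(1+z)\le z$ and $M_i=N_i(1+\hat\mu_i)$, we get
$$\Big|\mathbb E[h_i(n+1)-h_i(n)]-\frac{\tilde\mu_i-\hat\mu_i(n)}{n(1+\hat\mu_i(n))}\Big|\le\frac2{nN},\qquad\big|\mathbb E[\hat\mu_i(n+1)-\hat\mu_i(n)]\big|\le\frac{|\tilde\mu_i-\hat\mu_i(n)|}n.$$
For both processes, the centered increments are at most $2/N$ in absolute value. Their conditional variances are at most $(N_i(n)/n)(2/N_i(n))^2\le4/(QN)$, and so sum to at most $4\tau/N$.

Freedman's (1975) inequality says that a martingale with increments bounded by $R$ and total conditional variance at most $V$ exceeds $\sqrt{2VL}+2RL/3$ in absolute value with probability at most $2e^{-L}$. Apply it conditionally on the history at $x$. Each martingale part is then at most $3\sqrt{\tau L/N}+4L/(3N)$. The second-order errors add at most $2\tau/N\le2L/(3N)$.

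Replacing $\tilde\mu_i$ by $\mu_i$ costs at most $c_t/Q$ per round, and a fake record in a window raises $\log f$ by at most $1/Q$. These effects total at most $C'/Q$. The records outside $\sum'$ add $P$ to $\log M_i$, and by (F1) they move $\hat\mu_i$ by at most $2P$. This proves (2) and (3).

A union bound over arms, counts and intervals gives failure probability at most $18T^3e^{-L}\le\delta$. ∎

### A.2 Well-Sampled Arms Move Little Unless Chosen

From now on we argue pathwise on the event of Lemma 4.1, with $C\le T$. Put $\ell=\log(8KT/C)$, so that $2\le\ell\le L$. Fix $\varepsilon\in[C/T,1]$ and define
$$\varepsilon_i=\max\{\varepsilon,\Delta_i\},\qquad m_i=A\Big(\frac{L^9}{\varepsilon_i^2}+\frac{\ell^3(C_i+C/K)}\varepsilon\Big),$$
where $A$ is a sufficiently large absolute constant. Let $Q=Q(\varepsilon)$ be the least power of two with
$$Q\ge256\sum_im_i+\frac{10C}{\eta\varepsilon}.\tag{4}$$
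In particular, $Q\ge AL^9$ and $Q\ge A\ell^3C/\varepsilon$.

Once $N_i\ge m_i$, we have $M_i\ge C/K$, so $h_i\ge-\ell-\kappa/2$. Therefore $\lambda_{k_i}\le\bar\lambda:=(200\ell)^3$ from then on.

An *index play* of arm $i$ is a genuine record on $i$ outside the windows. We cut any interval into *steps*: its intersections with windows, and its single positions outside windows. A step is *passive for $i$* unless it is an index play of $i$.

**Lemma A.1.** Suppose $x\ge Q$ and $N_i(x)\ge m_i$. For every $y\ge x$:

(i) $\hat\mu_i(y)+b(N_i(y))\le\mu_i+\varepsilon_i/100$.

(ii) The record at $y$ raises $\bar\lambda h_i$ by at most $\varepsilon_i/100$.

(iii) The absolute changes of $\hat\mu_i$, $b(N_i)$ and $\bar\lambda h_i$, summed over all steps of $[x,y)$ that are passive for $i$, total at most $\varepsilon_i/100$.

*Proof.* By (1), from $x$ onward $|\hat\mu_i-\mu_i|\le\rho:=\sqrt{L/m_i}+C_i/m_i$. The bonus $b$ is nonincreasing and starts at $O(\sqrt{L^4/m_i})$. Together with (F1), this gives (i) and (ii).

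For (iii), apply (2) and (3) to the window steps and (F1) to the others. Fake records on arm $i$ add at most $2C_i/m_i$ to $\log M_i$ in total. There are at most $LJ$ window steps, and their values of $\tau$ sum to at most $1$. Thus the sums $\sum'$ total at most $\rho$ in absolute value. By Cauchy–Schwarz, the errors $E$ total at most
$$3\sqrt{L^2J/m_i}+2L^2J/m_i+C/Q.$$
The quantity in (iii) is therefore
$$O\Big(\sqrt{L^4/m_i}+\ell^3\big(\sqrt{L^3/m_i}+C_i/m_i+C/Q\big)\Big)=O(A^{-1/2})\,\varepsilon_i.\qquad∎$$

### A.3 Recovery within One Epoch

We will show that the following hypothesis is impossible.

**(H)** The log reaches size $2Q$, and every arm $j$ with $\Delta_j\le\varepsilon/2$ has $N_j(2Q)<10C_j/\varepsilon$.

Under (H), these arms have $N_j<m_j$ throughout epoch $Q$. By (4), arm $\star$ is light throughout the epoch.

Put $\theta=\mu_\star-\varepsilon/4$. A position in a stretch of epoch $Q$ is *low* if all indices there are below $\theta$. A stretch is *high* if it contains no low position.

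**Lemma A.2.** Under (H), at most $J/4$ stretches of epoch $Q$ are high.

*Proof.* We count the positions in high stretches. At most $C$ have fake records. Every other such position $n$ is an index play of some arm $i$ with $I_i(n)\ge\theta$. Assign it to the first type below that applies.

*Type 1: $N_i(n)<4m_i$.* There are at most $4\sum_im_i$ such plays.

*Type 2: $k_i(n)\le k_i(Q)$.* By (F2), $M_i(n)\le e^{3\kappa/2}M_i(Q)\le\frac{41}{40}M_i(Q)$. Each play adds mass at least $1$, and $\sum_iM_i(Q)\le2Q$. So there are at most $Q/20+K$ such plays.

*Type 3: $D_i(n):=\max_{Q\le m\le n}h_i(m)-h_i(n)>0$.* The quantity $D_i$ starts at zero. It increases only in windows, by at most $\gamma_Q\le1/256$ in total. A play of this type either lowers it by at least $1/M_i(2Q)$ or brings it to zero, and the latter happens at most once per stretch. Since $\sum_iM_i(2Q)\le4Q$, there are at most $Q/64+KJ$ such plays.

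*Type 4: all others.* We claim that there are at most $Q/64$.

Consider such a play of arm $i$ at $n$. Let $z_i$ be the least position such that $k_i$ is constant on $[z_i,n]$. Since Types 2 and 3 do not apply, $z_i>Q$ and the arm enters this level from below. By (F2), $M_i(z_i)\ge e^{-3\kappa/2}\cdot4m_i$, so $N_i(z_i-1)\ge m_i$.

By (H) we must have $\Delta_i>\varepsilon/2$, and therefore $\theta-\mu_i\ge\varepsilon_i/4$. Lemma A.1(i) and (ii) give
$$I_i(z_i)\le\mu_i+\varepsilon_i/50\le\theta-\varepsilon_i/5.\tag{5}$$
Since $I_i(n)\ge\theta$, Lemma A.1(i) shows that the arm is light at $n$, and hence on all of $[z_i,n]$. On this interval, $I_i$ is thus a constant plus $\hat\mu_i+b(N_i)+\lambda h_i$ for a fixed $\lambda\le\bar\lambda$. By Lemma A.1(iii), the passive steps of any subinterval change $I_i$ by at most $\varepsilon_i/100$ in total.

An arm has at most $\eta Q$ plays while it is light. If $\eta=1/(64K)$, the claim follows.

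Suppose instead that $\eta=J^{-2}$. We show that two distinct arms $i,j$ with $\varepsilon_i/\varepsilon_j\in[\frac12,2]$ cannot both have Type 4 plays in one high stretch. Suppose they do, at positions $x<y$ respectively. Let $z_i,z_j$ be the corresponding entry positions, and put $\bar\varepsilon=\min\{\varepsilon_i,\varepsilon_j\}$.

Let $x'=\max\{x,z_j\}$. The first index play of $j$ at or after $x'$ lies in this high stretch, so $I_j\ge\theta$ there. All steps from $x'$ until that play are passive for $j$, so $I_j(x')\ge\theta-\varepsilon_j/100$. By (5), $x'\ne z_j$. Hence $z_j<x$, and
$$\min\{I_i(x),I_j(x)\}\ge\theta-\bar\varepsilon/50.$$
At $z=\max\{z_i,z_j\}\le x$, this minimum is at most $\theta-\bar\varepsilon/5$ by (5). An index play of $i$ or $j$ cannot increase the minimum, because the other arm had an index no larger and that index does not change. The other steps of $[z,x)$ are passive for both arms, and they increase the minimum by at most $2\bar\varepsilon/50$. This is a contradiction.

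Since $\varepsilon_i\in[1/T,1]$, at most $1+\log_2T\le L$ arms have Type 4 plays in each high stretch. The total is at most $JL\eta Q=Q/128$, which proves the claim.

Finally, $C+K+KJ\le2\sum_im_i$. The high stretches therefore contain at most
$$6\sum_im_i+Q/20+Q/32\le Q/8$$
positions. Each stretch has at least $Q/(2J)$ positions, so at most $J/4$ are high. ∎

**Lemma A.3.** Assume (H). Let $x<y$ be low positions at which $\star$ has the same level $k$. If $[x,y)$ contains $\tau Q$ window positions and has cost $C'$, then
$$\tau\le\frac{16}{\lambda_k}+\frac{400C'}{\varepsilon Q}.$$

*Proof.* Suppose not. Let $N=N_\star(x)$ and $u=\mu_\star-\hat\mu_\star(x)$. Since $x$ is low,
$$1\ge u>\varepsilon/4+b(N).$$
In particular, $b(N)=16J^2/\sqrt N<1$. By (F3), $\tau>16/J^3$, which gives
$$3\sqrt{\tau L/N}+2L/N\le\tau b(N)\Big(\frac3{64}\sqrt{\frac LJ}+\frac L{2048J}\Big)\le\frac{\tau b(N)}{100}.$$
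Also $C'/Q\le\tau\varepsilon/400$. So the error in Lemma 4.1 for arm $\star$ satisfies $E\le\tau u/100$, on $[x,y)$ and on each of its prefixes.

Let $P$ be as in that lemma, and let $Z=\max_{x\le n\le y}|\hat\mu_\star(n)-\hat\mu_\star(x)|$. By (3),
$$Z\le2P+\tau(u+Z)+\tau u/100.$$
Since $\tau\le1/256$, it follows that $Z\le3P+2\tau u$.

At least $\tau Q-C'\ge\tau Q/2$ of the window positions have genuine records. Each contributes at least $u/(4Q)-Z/Q$ to the sum in (2). Hence
$$h_\star(y)-h_\star(x)\ge P+\tau u/8-\tau Z-\tau u/100\ge P/2+\tau u/10.$$
The two levels are equal, so $\phi_\star(y)$ is at least this large. Since $\star$ is light and $\lambda_k\tau>16$,
$$I_\star(y)\ge\mu_\star-u-(3P+2\tau u)+\lambda_k(P/2+\tau u/10)\ge\mu_\star.$$
This contradicts the assumption that $y$ is low. ∎

**Lemma A.4.** Hypothesis (H) is false.

*Proof.* Assume (H). At a low position $\lambda_{k_\star}\phi_\star<1$, so $\phi_\star<\kappa/2$. If the level of $\star$ decreased from one low position to a later one, its height would fall by more than $\kappa/2$, contrary to (F2). So the level is nondecreasing along low positions.

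For each level that $\star$ takes at a low position, form the interval from the first such position to the last. These intervals are disjoint. Let them contain $\tau^*Q$ window positions in total.

Since $\star$ is light, $M_\star\le Q$. Hence $h_\star\le-q\log2$ and $|k_\star|\ge44q$. Summing Lemma A.3 over the intervals gives
$$\tau^*\le\sum_{k\ge44q}\frac{16}{27k^3}+\frac{400C}{\varepsilon Q}\le\frac8{27(43q)^2}+\frac{400}{A\ell^3}\le\frac{\gamma_Q}{20}+\frac{\gamma_Q}{20}.$$
The last step uses $q=O(\ell)$, which holds because $Q\ge C$.

On the other hand, choose one low position in each stretch that is not high. By Lemma A.2, at least $J/2-1$ pairs of consecutive stretches both have one. By (F3), the level differs in at most $22L$ of these pairs. So at least $J/2-1-22L\ge J/4$ windows lie inside our intervals. Since $Q\ge AL^9$, each window has at least $\gamma_QQ/(2J)$ positions. Thus $\tau^*\ge\gamma_Q/8$, a contradiction. ∎

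### A.4 Proof of Theorem 4.2

We first show that, at the end of the run,
$$\sum_{i:\Delta_i>\varepsilon}N_i\le5Q(\varepsilon).\tag{6}$$
This is immediate if the log never reaches $2Q$. Otherwise, Lemma A.4 gives an arm $j$ with $\Delta_j\le\varepsilon/2$ and $N_j(2Q)\ge10C_j/\varepsilon$. Either $b(N_j)=1$ or $b(N_j)\ge\sqrt{L/N_j}$. So by (1), at every position from $2Q$ onward,
$$I_j\ge\mu_j-C_j/N_j\ge\mu_\star-0.6\,\varepsilon.$$

Fix $i$ with $\Delta_i>\varepsilon$. From $2Q$ onward, an index play of $i$ requires $I_i\ge\mu_i+0.4\,\varepsilon_i$. Let $k$ be the least integer with
$$8Te^{\kappa k}>\max\{M_i(2Q),\,4m_i\}.$$
Then $h_i(2Q)<\kappa k$.

Consider any maximal run of later positions on which $h_i\ge\kappa k$, and let $z$ be its first position. We have $M_i(z)>4m_i$, so $N_i(z-1)\ge m_i$. By Lemma A.1, up to and including the position of the first index play of $i$ in this run,
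$$\bar\lambda(h_i-\kappa k)\le\varepsilon_i/50\qquad\text{and}\qquad I_i\le\mu_i+0.03\,\varepsilon_i.$$
So no such play occurs, and $h_i\le\kappa k+\kappa/2$ throughout the run. By (F2) and the minimality of $k$,
$$N_i\le M_i\le e^{2\kappa}\max\{M_i(2Q),\,4m_i\}$$
at all times. Summing over $i$ and using $\sum_iM_i(2Q)\le4Q$ and (4) proves (6).

Now fix $\varepsilon_0\in[C/T,1]$, and apply (6) at the $O(\ell)$ scales $\varepsilon=2^s\varepsilon_0\le1$, $s\ge0$. Plays with gap in $(\varepsilon,2\varepsilon]$ contribute regret at most
$$10\,\varepsilon Q(\varepsilon)=O\Big(L^9\sum_i\frac{\varepsilon}{\max\{\varepsilon,\Delta_i\}^2}+(\ell^3+\eta^{-1})C\Big).$$
The first term is a geometric series on either side of $\Delta_i$. Also $\ell(\ell^3+\eta^{-1})=O(\Gamma)$. Hence the plays with gap above $\varepsilon_0$ contribute
$$O\Big(L^9\sum_i\frac1{\max\{\varepsilon_0,\Delta_i\}}+\Gamma C\Big),$$
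and the remaining plays contribute at most $\varepsilon_0T$.

The first bound of the theorem is trivial if $L^9K>T$. Otherwise, take $\varepsilon_0=\max\{C/T,\sqrt{L^9K/T}\}$. For the second bound, take $\varepsilon_0=\max\{C/T,\frac12\min_{i\ne\star}\Delta_i\}$, so that the remaining plays contribute at most $C$. ∎

## B Proof of Proposition 4.4

(a) The lower bound $\Omega(\sqrt{KT})$ holds without any attack (Auer et al., 2002b). For the other term, take two noiseless instances in which arm 1, respectively arm 2, pays $1$ and all other arms pay $0$. After each of the first $F$ genuine records $(a,r)$, inject $(a,1-r)$. The counts and sums at the first $F$ decisions then have the same law in both instances. In one of the two, the expected regret is at least $F/2$.

(b) Overwrite every reward of arm 1 by $0$. The log then has the law of a clean run on $(0,\frac12)$. Arm 1 is played at most $2R$ times in expectation, and every other round costs $1/2$.

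For a deterministic policy, inject $(1,0)$ at each of the first $T$ positions where the policy would choose arm 1. The first $T$ records again equal those of the clean run. At most $2R$ of them are fake, and the rest are genuine plays of arm 2. ∎

## C Proof of Theorem 4.6

Let $\pi_j$ be the current requests. By the compatibility assumption, there is a measure $\Lambda$ such that $\pi_j$ has record law $\chi_j(z)\Lambda(dz)$, where $\chi_j$ indicates compatibility with $\pi_j$. A genuine record and the copy that receives it have joint law
$$\sum_kw_k\chi_k(z)\Lambda(dz)\cdot\frac{w_j\chi_j(z)}{\sum_kw_k\chi_k(z)}=w_j\chi_j(z)\Lambda(dz).$$
So the record goes to copy $j$ with probability $w_j$, and given this it has the law of $\pi_j$. Assumption 4.5 therefore applies to each copy.

At any moment of a stage, let $g$ be the number of genuine records so far in that stage. Let copy $j$ hold $g_j$ genuine and $F_j$ fake records, and let $\rho_j\ge0$ be the regret of its requests that were answered genuinely. By the maximal Azuma–Hoeffding inequality, applied to the counts and to the rewards, we have throughout the stage
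$$|g_j-w_jg|\le U,\qquad-2U\le s_j-(w_jg\mu_\star-\rho_j)\le F_j+2U.\tag{7}$$
Assumption 4.5 gives $\rho_j\le5\beta U$ as long as $F_j\le4U$. In addition, the total genuine reward is within $\sqrt{TL}$ of the sum of the means of the served decisions. There are at most $L$ copies per stage. A union bound makes all these statements hold for the first $L$ stages with probability at least $1-(L^2+1)\delta$.

If $U\ge F$, then (7) shows that both tests always pass, the second with $v=g\mu_\star$. Hence $U\le\max\{\sqrt{TL},2F\}$ always, and there are at most $L$ stages.

In any stage, consider the last moment at which both tests hold. The count test and (7) give $F_j\le w_jF+3U$. Let $k$ be the first index with $w_kF\le U$, which exists because the last weight is at most $1/T$. Then $F_k\le4U$, so $\rho_k\le5\beta U$. Also $U/w_k\le2\max\{U,F\}$. The reward test and (7) for copy $k$ give
$$g\mu_\star-v\le15\beta U/w_k\le30\beta\max\{U,F\}.$$
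Summing the reward test over all copies shows that the genuine reward of the stage so far is at least $v-8L\beta U-F$. At most one more record belongs to the stage. Its genuine reward thus falls short of $\mu_\star$ per round by at most
$$30\beta\max\{U,F\}+8L\beta U+F+1$$
in total. Since $U$ doubles between stages, these bounds sum to $O\big(\beta L(\sqrt{TL}+F)\big)$. Passing from rewards to means adds at most $\sqrt{TL}$. ∎
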